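\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\FF}{\mathbb F}
\newcommand{\RR}{\mathcal R}
\newcommand{\ND}{\mathcal N}
\newcommand{\HH}{\mathcal H}
\newcommand{\ups}{\upsilon}
\newcommand{\Ups}{\varUpsilon}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\title{Critical dimensions at typical parameters\\ in semiparametric estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
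The Fisher expansion of \citet{AS} for a target in a $d$-dimensional model requires that $d^2/n$ be small, and at their level of smoothness no estimator does better at all parameters. We show that the parameters responsible for this can be made rare in every ball at once. In a correctly specified model, the likelihood-weighted average of all one-step estimators satisfies the Fisher expansion outside an exponentially small fraction of every unit ball as soon as $d^4/n^3$ is small. An example built from a random code shows that this ratio is critical for all estimators. We find the critical dimension for every smaller radius as well. For targets of smoothness $s>3/2$ in the Gaussian shift model, passing from all points to most points of every unit ball moves the critical dimension from $n^{1-1/s}$ to $n^{1-1/(2s)}$.
\end{abstract}

\noindent\emph{AMS 2000 Subject Classification:} Primary 62F10. Secondary 62F12, 62C20, 62H12.

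\section{Introduction}

Let $\LL(\ups)$ be the log-likelihood of a sample of size $n$, where $\ups=(\theta,\eta)\in\Ups\subset\R^d$ consists of a target $\theta\in\R^p$ and a nuisance $\eta$. Write $\ups^*$ for the true value and $n\FF(\ups)$ for the Fisher information. One scoring step started at $\ups$ gives
\begin{equation}\label{eq:onestep}
 G(\ups)=\Pi_0\bigl\{\ups+n^{-1}\FF(\ups)^{-1}\nabla\LL(\ups)\bigr\},\qquad \Pi_0(\theta,\eta)=\theta .
\end{equation}
An estimator $T$ satisfies the \emph{Fisher expansion} at $\ups^*$ if the remainder
\begin{equation}\label{eq:rem}
 \RR(T)=\sqrt n\,\|T-G(\ups^*)\|
\end{equation}
is small. This is the usual form of efficiency. In the notation of \citet{AS} one has $d=p^*$ and $G(\ups^*)=\theta^*+\breve D^{-1}\breve\xi$, with efficient information $\breve D^2$ and standardized efficient score $\breve\xi$. They prove that the profile estimator has a remainder of order $d/\sqrt n$, so that $d^2/n$ has to be small, as in \citet{Portnoy}. \citet{And} shows that this ratio is tied to the smoothness of $\E\LL$: under a slightly weaker condition it becomes $d^3/n$.

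Later work passes the ratio $d^2/n$ by assuming more derivatives. For a target of smoothness $s$ in the Gaussian shift model, \citet{KZ} show that the critical dimension for all estimators is $n^{1-1/s}$; see also \citet{Nem}. The conditions of \citet{AS} correspond to $s=2$. \citet{Lin} reach $n^{2/3}$ with the jackknife when the estimating function has three derivatives, and \citet{CK} come within logarithmic factors of $n$ for very smooth targets such as projection parameters.

The counterexamples of \citet{And} perturb the contrast near one particular true value. The lower bound of \citet{KZ} also concerns the worst parameter. This leads to two questions.
\begin{enumerate}
\item Beyond $d=\sqrt n$ every estimator may fail somewhere. Without further smoothness, can one estimator confine its failures to a set that is thin everywhere in $\Ups$?
\item If so, up to which dimension, and on which scale can the set be thin?
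\end{enumerate}
We measure a set by the largest fraction of a ball of radius $\rho\le1$ that it occupies. The estimator does not know the centre of the ball. The answers depend on
\begin{equation}\label{eq:tau}
 \tau=\tau(\rho)=\frac{d}{\sqrt{n\,(d+n\rho^2)}} ,
\end{equation}
which decreases from $\sqrt{d/n}$ at $\rho=0$ to about $d/n$ at $\rho=1$. Theorem~\ref{th:upper} gives an explicit estimator without tuning parameters for which $d/\sqrt n$ is replaced by $\sqrt n\,\tau^2$ at most points of every ball. Theorem~\ref{th:lower} shows that no estimator improves on this. For a target of fixed dimension the critical dimension is therefore
\[
 \max\bigl\{n^{1/2},\ \rho\, n^{3/4}\bigr\}.
\]
Theorem~\ref{th:smooth} gives the corresponding remainder $\sqrt n\,\tau^s$ for targets of smoothness $s$.

Our criterion is that of smoothed analysis \citep{ST}: a worst case, followed by a random perturbation. \citet{CGZ} use such a criterion for Gaussian mixtures. Our estimator is the mean of the one-step posterior of \citet{Yiu} for a flat prior. Their theorem assumes that the second order bias is negligible uniformly on a set of large posterior mass, which for the present class of models is again the condition that $d^2/n$ be small. The same ratio appears in the Bernstein--von Mises theorem of \citet{Kat}.

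\section{The setting of \citet{AS}}\label{sec:setting}

Let $\Ups\subset\R^d$ be compact and convex with diameter at most $K$, where $K\ge 1$. Let $(\P_\ups)_{\ups\in\Ups}$ have positive densities $e^{\LL(\ups)}$, with $\LL$ twice continuously differentiable in $\ups$. Put
\[
 \FF(\ups)=-n^{-1}\E_\ups\nabla^2\LL(\ups),\qquad \zeta(\ups)=\LL(\ups)-\E_{\ups^*}\LL(\ups).
\]
Norms are Euclidean or operator norms. We assume the following for all $\ups,\ups^*\in\Ups$, all unit vectors $\gamma,\gamma'$ and all $|\mu|\le\sqrt n/K$.
\begin{description}
\item[$(\mathcal I)$] $K^{-1}I_d\le\FF(\ups)\le KI_d$.
\item[$(\LL_0)$] $\|n^{-1}\nabla^2\E_{\ups^*}\LL(\ups)+\FF(\ups^*)\|\le K\|\ups-\ups^*\|$.
\item[$(\LL\mathtt r)$] $\E_{\ups^*}\{\LL(\ups^*)-\LL(\ups)\}\ge n\|\ups-\ups^*\|^2/K$.
\item[$(\mathcal{ED})$] $\log\E_{\ups^*}\exp\{\mu\,\gamma^\top\nabla\LL(\ups^*)/\sqrt n\}\le K\mu^2$.
\item[$(\mathcal{ED}_1)$] $\log\E_{\ups^*}\exp\{\mu\,\gamma^\top\nabla^2\zeta(\ups)\gamma'/\sqrt n\}\le K\mu^2$.
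\end{description}

\begin{remark}
These are the conditions of \citet{AS} with constants of the orders met in regular i.i.d.\ models, and with $(\mathcal{ED}_1)$ in differentiated form. Unlike them we require $\LL$ to be a true log-likelihood, and we impose the conditions on all of $\Ups$ and for every true value. We assume no concavity, no third derivative and no modulus of continuity of $\nabla^2\LL$. For i.i.d.\ data the last two conditions hold if the linear forms of the score and the bilinear forms of the Hessian of one observation are uniformly subexponential. Logistic regression with a known isotropic subgaussian design law is an example.
\end{remark}

We allow any target $\psi:\Ups\to\R^p$, $p\le d$, whose Jacobian satisfies
\begin{equation}\label{eq:target}
 \|\nabla\psi(\ups)\|\le1,\qquad \|\nabla\psi(\ups)-\nabla\psi(\ups')\|\le\|\ups-\ups'\| .
\end{equation}
The remainder \eqref{eq:rem} is then formed with
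\[
 G(\ups)=\psi(\ups)+n^{-1}\nabla\psi(\ups)\FF(\ups)^{-1}\nabla\LL(\ups),
\]
which is \eqref{eq:onestep} for $\psi=\Pi_0$.

A ball $B=B(\ups^\circ,\rho)$ is \emph{admissible} if $0\le\rho\le1$ and $B(\ups^\circ,4)\subset\Ups$. Under $\P_B$ the parameter $\ups^*$ is uniform on $B$ and the data follow $\P_{\ups^*}$. For $\rho=0$ this is $\P_{\ups^\circ}$. Throughout we assume
\[
 \log n\le d\le c_0n ,
\]
with $c_0>0$ sufficiently small. The constants $c_0,c,C$ depend only on $K$, and on $s$ where it occurs. The values of $c$ and $C$ may change from line to line.

\subsection{Critical dimension at typical parameters}

Define
\begin{equation}\label{eq:est}
 \widehat\theta=\frac{\int_\Ups G(\ups)\,e^{\LL(\ups)}\,d\ups}{\int_\Ups e^{\LL(\ups)}\,d\ups}.
\end{equation}

\begin{theorem}\label{th:upper}
Assume the conditions above and \eqref{eq:target}. For every admissible ball $B$ of radius $\rho$ and every $1\le x\le d$, with $\P_B$-probability at least $1-Ce^{-x}$,
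\begin{equation}\label{eq:upper}
 \RR(\widehat\theta)\le C\left\{\frac{d}{\sqrt n}\cdot\frac{d}{d+n\rho^2}+\sqrt{\frac{d\,(p+x+\log d)}{n}}\right\}.
\end{equation}
\end{theorem}

The first term is $\sqrt n\,\tau^2$. At $\rho=0$ it is the bound $d/\sqrt n$ known for the profile estimator, so nothing is lost in the worst case. At $\rho=1$ it is at most $d^2/n^{3/2}$.

The theorem can be read as a statement about fixed parameters. Let $p$ and $t\in(0,1]$ be fixed, let $d\ge\sqrt n$ and $d^4/n^3\to0$, and take $x=ct^2n/d$. By Markov's inequality, for large $n$ the set
\[
 \bigl\{\ups^*:\ \P_{\ups^*}(\RR(\widehat\theta)>t)>e^{-x/2}\bigr\}
\]
occupies a fraction at most $Ce^{-x/2}$ of every admissible unit ball. Here $x/n^{1/4}\to\infty$.

\begin{remark}
The idea of the proof is the following. With a Gaussian prior around the centre of $B$, the truth would be a draw from the posterior. Removing this prior shifts the posterior by a vector of length about $\tau$, and the shift is almost a function of the parameter alone. As far as $G$ is concerned, a draw from the flat posterior thus acts like a nonrandom starting value at distance $\tau$ from $\ups^*$, although its actual distance is of order $\sqrt{d/n}$. One scoring step squares this distance.
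\end{remark}

\begin{remark}
Let $\psi=\Pi_0$ with $p$ fixed and let $\bar\ups$ be the mean of the flat posterior. The proof shows that $\|\FF(\bar\ups)-\FF(\ups^*)\|\le C\sqrt{d/n}$ with high probability. If $\sqrt n\tau^2\to0$, we obtain the expansion of Wilks type
$\|\breve D(\bar\ups)(\widehat\theta-\theta^*)\|^2=\|\breve\xi\|^2+o_{\P_B}(1)$.
It yields $\chi^2_p$ confidence sets whenever $\breve\xi$ is asymptotically standard normal.
\end{remark}

\subsection{A critical example}

Let $p=1$, $\psi=\Pi_0$ and $\Ups=B(0,10)$. For a smooth $f:\R^{d-1}\to\R$ consider independent observations
\begin{equation}\label{eq:model}
 Y_1,\dots,Y_n\sim\ND\bigl(\Phi(\ups),I_d\bigr),\qquad \Phi(\theta,\eta)=(\theta-f(\eta),\,\eta).
\end{equation}
Write the sample mean as $\bar Y=\Phi(\ups^*)+Z/\sqrt n$ with $Z\sim\ND(0,I_d)$. Up to terms free of $\ups$,
\[
 \E_{\ups^*}\LL(\ups)=-n\|\Phi(\ups)-\Phi(\ups^*)\|^2/2,\qquad \zeta(\ups)=\sqrt n\,Z^\top\Phi(\ups),
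\]
and $\FF=\nabla\Phi^\top\nabla\Phi$. If $\nabla f$ and $\nabla^2f$ are bounded on $\Ups$, then $\Phi$ is bi-Lipschitz with bounded second derivative. All conditions then hold, with a constant $K$ depending only on these bounds.

\begin{remark}
Discarding exceptional parameters does not help the profile estimator $\widetilde\theta$. For $f(\eta)=\|\eta\|^2/2$ its remainder is $\sum_{j\ge2}Z_j^2/(2\sqrt n)$ whenever $\Phi^{-1}(\bar Y)\in\Ups$. This is of order $d/\sqrt n$ at every point of every admissible ball.
\end{remark}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C$ with the following property. Let $0\le\rho\le1$ and $n\tau^3\ge C$. Then there is a smooth $f$ with $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ such that every estimator $T$ in the model \eqref{eq:model} satisfies
\[
 \sup_B\ \P_B\bigl(\RR(T)\ge c\sqrt n\,\tau^2\bigr)\ge 2/5 ,
\]
where $B$ runs over the admissible balls of radius $\rho$. If $\sqrt n\,\tau^2\ge C$, the same holds with $\sqrt n\,|T-\theta^*|$ in place of $\RR(T)$.
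\end{theorem}

If $\sqrt n\tau^2$ stays away from zero, then $n\tau^3\to\infty$. So on the class of models of this section, with $K$ large enough and $p$ fixed, a Fisher expansion at most points of every admissible ball of radius $\rho$ is possible if and only if $\sqrt n\tau^2\to0$. For $\rho=1$ this reads $d^4/n^3\to0$. If $d^4/n^3\to\infty$, even root-$n$ consistency fails on a fixed fraction of some unit ball.

\subsection{Critical smoothness}

For $s>1$ put $q=\lceil s\rceil$. Let $\HH^s$ be the class of $\psi:\R^d\to\R$ whose derivatives of orders $1,\dots,q-1$ have operator norm at most one, and whose derivative of order $q-1$ is H\"older continuous with exponent $s-q+1$ and constant one. The \emph{Gaussian shift model} is \eqref{eq:model} with $f=0$.

\begin{theorem}\label{th:smooth}
Let $s>3/2$ and $0\le\rho\le1$.

\noindent\textup{(a)} Suppose that $s\le2$ and the model satisfies the conditions of Section~\ref{sec:setting}, or that $s>2$ and it is the Gaussian shift model. For each $\psi\in\HH^s$ there is an estimator $T$ such that for every admissible ball $B$ of radius $\rho$, with $\P_B$-probability at least $1-C/n$,
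\[
 \RR(T)\le C\sqrt n\,\Bigl\{\tau^s+\bigl(\sqrt{d\log n}/n\bigr)^{\min(s/2,1)}\Bigr\}.
\]
For $s\ge2$ the estimator does not depend on $\rho$.

\noindent\textup{(b)} If $n\tau^3\ge C$, there is $\psi\in\HH^s$ such that every estimator $T$ in the Gaussian shift model satisfies $\sup_B\P_B(\RR(T)\ge c\sqrt n\,\tau^s)\ge2/5$, with $B$ as in Theorem~\ref{th:lower}. If $\sqrt n\,\tau^s\ge C$, the same holds with $\sqrt n\,|T-\psi(\ups^*)|$ in place of $\RR(T)$.
\end{theorem}

If $\sqrt n\tau^s\to0$, then $d=o(n^{1-1/(2s)})$, and the second term in (a) tends to zero because $s>3/2$. Otherwise $n\tau^3\to\infty$ along a subsequence and (b) applies. Thus $\sqrt n\tau^s\to0$ is the exact condition. At $\rho=0$ it is the condition $d=o(n^{1-1/s})$ of \citet{KZ}. At $\rho=1$ it is $d=o(n^{1-1/(2s)})$: at typical parameters each derivative counts twice. We do not determine the critical dimension for $s\le3/2$, or for $s>2$ outside the Gaussian shift model.

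\subsection{Proof of Theorem~\ref{th:upper}}

\subsubsection{Tools and notation}

We use the following known facts.
\begin{description}
\item[(F1)] \citep{Wells,LeG} Let $E\subset\R^d$, $\phi:E\to\R$ and $w:E\to\R^d$ satisfy, for all $a,b\in E$,
\[
 \|w(a)-w(b)\|\le\Lambda\|a-b\|,\quad
 |2\phi(a)-2\phi(b)+(w(a)+w(b))^\top(b-a)|\le\Lambda\|a-b\|^2 .
\]
Then $\phi$ has an extension to $\R^d$ whose gradient is $3\Lambda$-Lipschitz and equals $w$ on $E$.
\item[(F2)] \citep{OV,BGL} Let $\nu$ have density $e^{-V}$ on $\R^d$, with $V-\alpha\|\cdot\|^2/2$ convex. Then $\int e^{\phi-\int\phi\,d\nu}d\nu\le e^{\Lambda^2/(2\alpha)}$ for every $\Lambda$-Lipschitz $\phi$. The log-Sobolev and transport inequalities give
$W_2(\nu',\nu)\le\alpha^{-1}\|\nabla\log(d\nu'/d\nu)\|_{L^2(\nu')}$
for every probability $\nu'$ with a positive $C^1$ density relative to $\nu$.
\item[(F3)] For $d\ge2$ we have $2^d\le\vol B(0,\sqrt d)\le5^d$ and $\P(\chi^2_d>9d)\le e^{-2d}$. By Stirling's formula the uniform density on $B(0,\rho)$ is at most $2\sqrt d$ times the density of $\ND(0,\rho^2I_d/d)$.
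\end{description}

Put $\eps=\sqrt{d/n}$ and pass to the variable $u=\sqrt n\,\ups\in U=\sqrt n\,\Ups$. Write $L(u)=\LL(\ups)$, $F(u)=\FF(\ups)$, $\Psi(u)=\sqrt n\,\psi(\ups)$, and regard $\zeta$ as a function of $u$. Then
\[
 g(u):=\sqrt n\,G(\ups)=\Psi(u)+J(u)\nabla L(u),\qquad J=\nabla\Psi\,F^{-1}.
\]
We abbreviate $F_*=F(u^*)$ and $r=\|u-u^*\|$.

The matrices $F$, $F^{-1}$ and $J$ are $C/\sqrt n$-Lipschitz. Indeed, the score is centred by $(\mathcal{ED})$, so $(\mathcal I)$ and $(\LL_0)$ give $\mathrm{KL}(\P_u,\P_{u^*})\le Cr^2$. The entropy inequality and $(\mathcal{ED}_1)$ with $\mu=r/K^2$ yield
\[
 \mu\sqrt n\,\bigl|\gamma^\top\{F(u)+\E_{u^*}\nabla^2L(u)\}\gamma\bigr|
 =\mu\sqrt n\,\bigl|\E_u\gamma^\top\nabla^2\zeta(u)\gamma\bigr|\le Cr^2+K\mu^2 .
\]
Together with $(\LL_0)$ this gives $\|F(u)-F_*\|\le Cr/\sqrt n$.

\subsubsection{A concave modification of the likelihood}

Condition $(\mathcal{ED}_1)$ controls the Hessian only pointwise, so $L$ need not be concave even near $u^*$. We change it on a set of small posterior mass. Log-concave surrogates of posteriors are used by \citet{NW}. We construct ours by truncating a maximal function, as in \citet{AF}.

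\begin{lemma}\label{lem:real}
Let $V\subset\R^d$ be a convex body and $\phi\in C^2(V)$. Suppose that the average of $\|\nabla^2\phi\|^{2d}$ over $V$ is at most $\lambda^{2d}$.

\noindent\textup{(a)} $\|\nabla\phi(u)-\nabla\phi(u')\|\le4\lambda\operatorname{diam}V$ for all $u,u'\in V$.

\noindent\textup{(b)} Let $V=B(u^*,3R)$ and $A\ge1$. There are a Borel set $E\subset B(u^*,R)$, which misses at most a fraction $(9/A)^d$ of this ball, and a function on $\R^d$ with $12A\lambda$-Lipschitz gradient whose value and gradient agree with those of $\phi$ on $E$.
\end{lemma}

\begin{proof}
Let $H=\|\nabla^2\phi\|1_V$.

(a) If $z$ is uniform on $V$, then $u+t(z-u)$ is uniform on a subset of $V$ of relative volume $t^d$. Hence $\E H(u+t(z-u))\le\lambda t^{-1/2}$. Integration over $t\in(0,1)$ gives $\|\nabla\phi(u)-\E\nabla\phi(z)\|\le2\lambda\operatorname{diam}V$.

(b) Let $E$ consist of those $u\in B(u^*,R)$ for which the average of $H^d$ over every ball centred at $u$ is at most $(A\lambda)^d$. The Hardy--Littlewood inequality, with its constant $3^d$, gives the bound on the volume. Take $a,b\in E$, put $\ell=\|a-b\|$, and let $z$ be uniform on the ball with diameter $[a,b]$, which lies in $V$. The point $a+t(z-a)$ is uniform on a ball of radius $t\ell/2$ inside $B(a,t\ell)$. So $\E H(a+t(z-a))\le2A\lambda$. Since $\E z=(a+b)/2$, Taylor's formula gives
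\[
 \|\E\nabla\phi(z)-\nabla\phi(a)\|\le2A\lambda\ell,\qquad
 |\E\phi(z)-\phi(a)-\nabla\phi(a)^\top(b-a)/2|\le A\lambda\ell^2 .
\]
Exchange $a$ and $b$ and subtract. Then (F1) applies with $\Lambda=4A\lambda$.
\end{proof}

Fix $u^\circ\in U$. For $0\le\kappa\le1$ let $\nu_\kappa$ be the probability on $U$ with density proportional to $\exp\{L(u)-\kappa\|u-u^\circ\|^2/2\}$. Thus $\sqrt n\,\widehat\theta=\int g\,d\nu_0$. Given a function $\widetilde L$ on $\R^d$, define $\widetilde\nu_\kappa$ on $\R^d$ in the same way. Given $M$ and $u^*$, call a Borel set \emph{negligible} if its intersection with $B(u^*,M\sqrt d/2)$ has volume at most $2^de^{-M^2d}$.

\begin{lemma}\label{lem:mod}
There is $M=M(K)\ge4$ with the following property. Let $B(u^*,\sqrt n)\subset U$. On an event of $\P_{u^*}$-probability at least $1-4e^{-2d}$ there exist a Borel set $E\subset B(u^*,M\sqrt d)$ and functions $\widetilde L,\widetilde g$ on $\R^d$ such that:

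\noindent\textup{(i)} $\widetilde L=L$ and $\widetilde g=g$ on $E$, and $\vol(B(u^*,M\sqrt d)\setminus E)\le e^{-M^2d}$.

\noindent\textup{(ii)} The maps $\widetilde g$ and $u\mapsto\nabla\widetilde L(u)+F_*u$ are $C\eps$-Lipschitz, and $\|\widetilde g(u^*)-g(u^*)\|\le C\eps\sqrt d$.

\noindent\textup{(iii)} If $0\le\kappa\le1$ and $\kappa\|u^*-u^\circ\|^2\le9d$, then under both $\nu_\kappa$ and $\widetilde\nu_\kappa$ negligible sets have mass at most $e^{-2d}$ and $r^2$ has mean at most $Cd$. Moreover
\[
 \|\nu_\kappa-\widetilde\nu_\kappa\|_{TV}\le2e^{-2d},\qquad
 \Bigl\|\int g\,d\nu_\kappa-\int\widetilde g\,d\widetilde\nu_\kappa\Bigr\|\le C\eps .
\]
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $M$, while $C_M$ may. We choose $c_0$ after $M$.

1. Condition $(\mathcal{ED}_1)$ with $\mu=\pm\sqrt d$ and a $1/4$-net of the sphere give
$\E\exp\{\sqrt{dn}\,\|\nabla^2\zeta(u)\|/2\}\le e^{Cd}$.
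Hence $\E\|\nabla^2\zeta(u)\|^{2d}\le(C\eps)^{2d}$ for every $u$. By Markov's inequality the average of $\|\nabla^2\zeta\|^{2d}$ over a given convex body is at most $(C\eps)^{2d}$ with probability $1-e^{-2d}$. We require this for $U$, for $B(u^*,\sqrt d)$ and for $B(u^*,3M\sqrt d)$. We also require $\|\nabla L(u^*)\|\le C\sqrt d$, which has probability $1-e^{-2d}$ by $(\mathcal{ED})$. This defines the event.

Lemma~\ref{lem:real}(a) gives $\|\nabla\zeta\|\le C\sqrt d$ on $U$. With $(\mathcal I)$, $(\LL_0)$ and $(\LL\mathtt r)$ we obtain on $U$ that $\|\nabla L(u)\|\le C(\sqrt d+r)$ and
\begin{equation}\label{eq:crude}
 -C(d+r^2)\le L(u)-L(u^*)\le Cd-r^2/C,\qquad \|g(u)-g(u^*)\|\le C(\sqrt d+r).
\end{equation}

2. Let $\phi(u)=L(u)+(u-u^*)^\top F_*(u-u^*)/2$. Then $\|\nabla^2\phi\|\le\|\nabla^2\zeta\|+Kr/\sqrt n$. Apply Lemma~\ref{lem:real}(b) to $\phi$ with $R=M\sqrt d$ and $A=45Me^{M^2}$, and subtract the quadratic form from the extension. This gives $E$ and $\widetilde L$, and $\nabla\widetilde L(u)+F_*u$ is $C_M\eps$-Lipschitz. Next write
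\[
 g(u)=\{\Psi(u)-\nabla\Psi(u^*)(u-u^*)\}+J(u^*)\nabla\phi(u)+\{J(u)-J(u^*)\}\nabla L(u).
\]
The first two terms are $C_M\eps$-Lipschitz on $E$. So is the third: its first factor is $C/\sqrt n$-Lipschitz with norm at most $C_M\eps$, and its second factor is $C$-Lipschitz on $E$ with norm at most $C_M\sqrt d$. Let $\widetilde g$ be a Kirszbraun extension of $g|_E$.

The same decomposition and Lemma~\ref{lem:real}(a) give $\|g(u)-g(u^*)\|\le C\eps\sqrt d$ on $B(u^*,\sqrt d)$. This ball has volume at least $2^d$, so it contains a point $u_0$ of $E$. This proves (i) and (ii).

3. For small $c_0$, the function $\widetilde L$ is $1/(2K)$-strongly concave with $2K$-Lipschitz gradient, and $\widetilde g$ is $1$-Lipschitz. Expanding at $u_0$, we see that \eqref{eq:crude} holds on $\R^d$ with $\widetilde L(u),\widetilde g(u)$ in place of $L(u),g(u)$, and with a constant free of $M$. The increment of $-\kappa\|u-u^\circ\|^2/2$ from $u^*$ to $u$ lies between $-3\sqrt d\,r-r^2/2$ and $3\sqrt d\,r$. Bounding the normalizing constant from below by the integral over $B(u^*,\sqrt d)$, we get
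\[
 \bigl(1+r^2+\|g(u)-g(u^*)\|\bigr)\frac{d\nu_\kappa}{du}\le\exp(Cd-r^2/C),
\]
and likewise for $\widetilde g(u)$ and $\widetilde\nu_\kappa$. The integral of the right side over a negligible set is at most
\[
 e^{Cd}\bigl\{2^de^{-M^2d}+(2\pi C)^{d/2}e^{-M^2d/(8C)}\bigr\}\le e^{-2d}
\]
if $M$ is large. The complement of $E$ is negligible, $r\le M\sqrt d$ on $E$, and the two measures have the same conditional law on $E$. Claim (iii) follows, the difference of the two means being at most $C_M\sqrt d\,e^{-2d}\le C_M\eps$.
\end{proof}

\subsubsection{Fisher expansion}

Let $B=B(\ups^\circ,\rho)$, $u^\circ=\sqrt n\,\ups^\circ$ and $\kappa=d/(n\rho^2)$. Then $\sqrt n\tau^2$ is within a factor $2$ of $\min(\kappa,1)\,\eps\sqrt d$. Lemma~\ref{lem:mod}, applied to the flat posterior $\nu_0$, gives
\[
 \|\sqrt n\,\widehat\theta-g(u^*)\|\le C\eps+\int\|\widetilde g(u)-g(u^*)\|\,d\widetilde\nu_0\le C\eps\sqrt d
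\]
on its event, for every $\ups^*\in B$. This proves the theorem if $\kappa$ exceeds a small constant $\kappa_0(K)$.

Assume now $\kappa\le\kappa_0$. Let $\mathbb Q$ be the joint law under which $u^*$ follows $\ND(u^\circ,I_d/\kappa)$ conditioned on $U$, and the data follow $\P_{u^*}$. The conditional law of $u^*$ given the data is $\nu_\kappa$. Call $u^*$ \emph{central} if $\kappa\|u^*-u^\circ\|^2\le9d$. A central point satisfies $B(u^*,\sqrt n)\subset U$. By (F3), $u^*$ is central with $\mathbb Q$-probability at least $1-e^{-2d}$, and $\P_B\le2\sqrt d\,\mathbb Q$. Put
\[
 y=x+\log d\le2d,\qquad t=\eps\sqrt{p+y}+\kappa\eps\sqrt d .
\]
It suffices to prove $\mathbb Q(\RR(\widehat\theta)>Ct)\le Ce^{-y}$.

Define the nonrandom maps
\[
 v(u)=\kappa F(u)^{-1}(u-u^\circ),\qquad S(u)=u+v(u),
\]
where $v$ is extended to $\R^d$ by composition with the projection onto $U$. As $U$ has diameter at most $K\sqrt n$, the map $v$ is $C\kappa$-Lipschitz. For central $u^*$ the vector $v_*=v(u^*)$ has norm at most $3K\sqrt{\kappa d}$. We choose $\kappa_0$ so that $v$ is $1/2$-Lipschitz and $\|v_*\|\le\sqrt d$. Set $g=0$ outside $U$. We shall compare both $\sqrt n\,\widehat\theta$ and $g(u^*)$ with $g(S(u^*))$.

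1. Fix a central $u^*$ and work on the event of Lemma~\ref{lem:mod}. We first show that $\widetilde\nu_0$ is nearly a translate of $\widetilde\nu_\kappa$. Let $\nu'$ be the law of $u+v_*$ for $u\sim\widetilde\nu_\kappa$. Since $F_*v_*=\kappa(u^*-u^\circ)$,
\[
 \nabla\log\frac{d\nu'}{d\widetilde\nu_0}(u+v_*)
 =\bigl\{\nabla\widetilde L(u)-\nabla\widetilde L(u+v_*)-F_*v_*\bigr\}-\kappa(u-u^*).
\]
The norm of this vector is at most $C\eps\|v_*\|+\kappa r$. Because $\eps=\rho\sqrt\kappa\le\sqrt\kappa$, fact (F2) gives
\[
 W_2(\nu',\widetilde\nu_0)\le C\bigl(\eps\sqrt{\kappa d}+\kappa\sqrt d\bigr)\le C\kappa\sqrt d .
\]
Moreover $\|S(u)-(u+v_*)\|\le C\kappa r$, and $\widetilde g$ is $C\eps$-Lipschitz. With Lemma~\ref{lem:mod}(iii) we conclude that
\begin{equation}\label{eq:centre}
 \Bigl\|\int\widetilde g\circ S\,d\widetilde\nu_\kappa-\sqrt n\,\widehat\theta\Bigr\|\le C\kappa\eps\sqrt d+C\eps .
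\end{equation}

2. The map $\widetilde g\circ S$ is $C\eps$-Lipschitz. By (F2) and a net of the sphere of $\R^p$, it lies within $C\eps\sqrt{p+y}$ of its mean with $\widetilde\nu_\kappa$-probability at least $1-e^{-y}$. The set $\{u:S(u)\notin E\}$ is negligible, because $S$ maps $B(u^*,M\sqrt d/2)$ into $B(u^*,M\sqrt d)$ and has a $2$-Lipschitz inverse. Hence \eqref{eq:centre} and Lemma~\ref{lem:mod}(iii) give
\[
 \nu_\kappa\bigl\{u:\ \|g(S(u))-\sqrt n\,\widehat\theta\|>Ct\bigr\}\le e^{-y}+3e^{-2d}.
\]
The left side is a function of the data only, and the bound holds with $\mathbb Q$-probability at least $1-5e^{-2d}$. As in the argument of \citet{Doob}, we now use that $u^*$ is itself a draw from $\nu_\kappa$. Taking expectations gives
\begin{equation}\label{eq:bayes}
 \mathbb Q\bigl(\|g(S(u^*))-\sqrt n\,\widehat\theta\|>Ct\bigr)\le Ce^{-y}.
\end{equation}

3. For a fixed central $u^*$ the point $u_1=S(u^*)\in U$ is not random, and
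\begin{align*}
 g(u_1)-g(u^*)={}&\Psi(u_1)-\Psi(u^*)+J(u_1)\nabla\E_{u^*}L(u_1)\\
 &+J(u_1)\{\nabla\zeta(u_1)-\nabla\zeta(u^*)\}+\{J(u_1)-J(u^*)\}\nabla L(u^*).
\end{align*}
By $(\LL_0)$ we have $\|\nabla\E_{u^*}L(u_1)+F_*v_*\|\le K\|v_*\|^2/\sqrt n$. As $J(u^*)F_*=\nabla\Psi(u^*)$, the first line has norm at most $C\|v_*\|^2/\sqrt n\le C\kappa\eps\sqrt d$. For the second line we use $(\mathcal{ED}_1)$ with Jensen's inequality along $[u^*,u_1]$, condition $(\mathcal{ED})$ and a net of the sphere of $\R^p$. Its norm is at most $C\|v_*\|\sqrt{(p+y)/n}\le C\eps\sqrt{p+y}$ with probability $1-2e^{-y}$. Together with \eqref{eq:bayes} this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:lowerproof}

We construct $f\in\HH^s$ for any $s>3/2$. The present theorem is the case $s=2$. The centres of the balls come from a random code, and each codeword carries a sign. The size of the code is such that the codeword can be read from the parameter but its sign cannot be read from the data. This is the principle of the wire-tap channel \citep{Wyner}. The main point is to read the sign by a function whose derivatives obey bounds free of the dimension.

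Put
\[
 k=d-1,\qquad h^2=\frac{\rho^2}{d}+\frac1n,\qquad \beta=\frac1{nh^2}\le1,\qquad \Delta=\frac{\beta k}{50}.
\]
Then $\tau=\beta h\sqrt d\le\sqrt2\,\beta$ and $\beta^2d=\beta n\tau^2\ge n\tau^3/\sqrt2$. So the hypothesis makes $\Delta/\sqrt k$, and hence $k$, as large as we wish. Below, ``with high probability'' refers to $\Delta/\sqrt k\to\infty$, and $O_\P(\sqrt k)$ is a variable whose absolute mean is at most $C\sqrt k$.

Choose an even $N$ with $|\log N-\frac k2\log2+4\Delta|\le1$. Let $b_1,\dots,b_N$ be independent $\ND(0,I_k)$ vectors, with signs $\sigma_i=(-1)^i$. For $z\in\R^k$ let
\[
 \iota_i(z)=\frac k2\log2+\frac{\|z\|^2}4-\frac{\|z-b_i\|^2}2
 =\frac k2\log2+\frac{\|b_i\|^2}2-\frac{\|z-2b_i\|^2}4
\]
be the logarithm of the density of $\ND(b_i,I_k)$ relative to $\ND(0,2I_k)$. Then $\nabla\iota_i(z)=b_i-z/2$ and $\nabla^2\iota_i=-I_k/2$. For fixed $z$ we have $\E e^{\iota_i(z)}=1$, and tilting the law of $b_i$ by $e^{\iota_i(z)}$ turns it into $\ND(z/2,I_k/2)$. Hence for every unit vector $\gamma$
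\begin{equation}\label{eq:tilt}
 \E\exp\bigl\{\iota_i(z)+(\gamma^\top\nabla\iota_i(z))^2/2\bigr\}=\sqrt2\le e .
\end{equation}
Call $i$ \emph{active} at $z$ if $\iota_i(z)>\log N+1+\Delta$.

1. We claim that with high probability all $\|b_i\|\le3\sqrt k$ and, for every $z$, every unit $\gamma$ and every set $I$ of $m\ge1$ indices active at $z$,
\begin{equation}\label{eq:list}
 m\Delta+\sum_{i\in I}(\gamma^\top\nabla\iota_i(z))^2\le Ck\log(2m).
\end{equation}
The first claim follows from (F3). It implies that active indices occur only for $z\in B(0,11\sqrt k)$, and that $\|\nabla\iota_i\|\le9\sqrt k$ on this ball. Take a net of the ball with mesh $\sqrt k/m$ and at most $(23m)^k$ points, and a $1/2$-net of the sphere with at most $5^k$ points. There are at most $N^m$ sets of size $m$. By \eqref{eq:tilt}, Markov's inequality and a union bound, with probability $1-e^{-k}$ we have
\[
 \sum_{i\in I}\bigl\{\iota_i(z)-\log N-1+(\gamma^\top\nabla\iota_i(z))^2/2\bigr\}\le Ck\log(2m)
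\]
for all $m$, all $I$ of size $m$ and all $z,\gamma$ in the nets. Moving $z$ to a nearest net point changes $\sum_I\iota_i$ by at most $9k$ and each $\nabla\iota_i$ by at most $\sqrt k/m$. Passing from the net to the whole sphere multiplies the bound on the quadratic form by at most $4$. This proves \eqref{eq:list}. In particular at most $C\beta^{-2}$ indices are active at any point.

2. Let $\phi_0:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Then $\phi=\phi_0^{4q}$ satisfies $|\phi^{(j)}|\le C\phi^{3/4}$ for $j\le q$. For $a>0$ define
\[
 \phi_i=\phi\Bigl(\frac{\iota_i-\log N-1-\Delta}{\Delta}\Bigr),\qquad
 \Sigma_\pm=\sum_{\sigma_i=\pm1}\phi_i,\qquad
 f(hz)=a\{\phi(\Sigma_+(z))-\phi(\Sigma_-(z))\}.
\]
Assume the conclusions of step 1. Fix $z$ and a unit vector $\gamma$, and differentiate at $t=0$ along the line $z+t\Delta\gamma/\sqrt k$. The argument of $\phi$ in $\phi_i$ is quadratic in $t$. Its first derivative is $\gamma_i=\gamma^\top\nabla\iota_i(z)/\sqrt k$ and its second derivative has modulus at most $\beta$. For active $i$ we have $|\gamma_i|\le9$. So the derivatives of $\phi_i$ of orders $1,\dots,q$ are bounded by $C\phi_i^{3/4}(|\gamma_i|+\beta)$, and they vanish if $i$ is not active.

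If $\Sigma_+(z)>1$, then $\phi(\Sigma_+)$ is constant near $z$. If $\Sigma_+(z)\le1$, number the active indices of sign $+1$ so that the values $\phi_i(z)$ decrease. The $l$-th value is then at most $1/l$. Apply the Cauchy--Schwarz inequality and \eqref{eq:list} to the blocks $2^j\le l<2^{j+1}$. This gives
\[
 \sum_{\sigma_i=1}\phi_i^{3/4}(|\gamma_i|+\beta)
 \le C\sum_{j\ge0}2^{-j/4}\sqrt{j+1}+\beta\sum_{l\le C\beta^{-2}}l^{-3/4}\le C .
\]
Thus the derivatives of $\phi(\Sigma_+)$ up to order $q$ along the line are bounded by $C$, and the same holds for $\Sigma_-$. Since $h\Delta/\sqrt k$ is comparable to $\tau$, polarization gives $\|\nabla^jf\|\le Ca\tau^{-j}$ for $j\le q$. Choose $a=c\tau^s\le1$ so that $\|\nabla^jf\|\le\tau^{s-j}/2$. The increment of $\nabla^{q-1}f$ over a distance $\ell$ is then at most $\tau^{s-q}\min(\tau,\ell)\le\ell^{s-q+1}$. As $\tau\le1$, we have $f\in\HH^s$.

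3. Let $hW\in\R^d$ be the sum of a uniform vector on $B(0,\rho)$ and an independent vector $\Xi\sim\ND(0,I_d/n)$. Let $i$ be uniform on $\{1,\dots,N\}$ and let $Z\sim\ND(0,I_d)$, all independent of each other and of the code. A subscript $\eta$ denotes the last $k$ coordinates. For $z=b_i+W_\eta$, a computation of moments gives $\|W_\eta\|^2=k+O_\P(\sqrt k)$ and $\|z\|^2=2k+O_\P(\sqrt k)$. Hence with high probability
\[
 \iota_i(z)=\tfrac k2\log2+O_\P(\sqrt k)\ge\log N+1+2\Delta .
\]
The other codewords are independent of $z$. By Markov's inequality the probability that one of them is active is at most $e^{-\Delta}$. So the event $\mathcal A=\{f(hz)=\sigma_ia\}$ has high probability. On this event $\nabla f(hz)=0$, because $|f|\le a$.

4. Put $W'=W+\sqrt\beta\,Z$ and $X=(0,b_i)+W'$. We show that $X$ carries almost no information on $\sigma_i$, by the soft covering argument of \citet{HV}. Let $\pi_j$ be the density of $X$ given the code and $i=j$, and let $\pi$ be the density of $\ND(0,1+\beta)\otimes\ND(0,(2+\beta)I_k)$. By (F3) the density of $W'$ is at most $2\sqrt d$ times that of $\ND(0,(1+\beta)I_d)$. Therefore
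\begin{align*}
 \log\frac{\pi_i(X)}{\pi(X)}
 &\le\log(2\sqrt d)+\frac k2\log\frac{2+\beta}{1+\beta}-\frac{\|W'_\eta\|^2}{2(1+\beta)}+\frac{\|X_\eta\|^2}{2(2+\beta)}\\
 &\le\frac k2\log2-\frac{\beta k}8+O_\P(\sqrt k).
\end{align*}
As $\beta k/8>6\Delta$, this is at most $\log N-\Delta$ with high probability. So for $\pi_j'=\pi_j1\{\pi_j\le Ne^{-\Delta}\pi\}$ the mean of $\int(\pi_j-\pi_j')$ is small. The $\pi_j'$ are i.i.d.\ and $\sum_j\sigma_j=0$. Hence
\[
 \E\int\Bigl|\frac2N\sum_j\sigma_j\pi_j'\Bigr|
 \le\int\Bigl\{\frac4N\,\E(\pi_1')^2\Bigr\}^{1/2}
 \le2e^{-\Delta/2}\int(\pi\,\E\pi_1)^{1/2}\le2e^{-\Delta/2}.
\]
Let $Q_\pm$ be the density of $X$ given the code and $\sigma_i=\pm1$. We have shown that $\|Q_+-Q_-\|_1$ is small on average over the code. We may thus fix a code for which the conclusions of step 1 hold and
\begin{equation}\label{eq:code}
 \P(\mathcal A^c)+\|Q_+-Q_-\|_1\le0.01 .
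\end{equation}

5. The model \eqref{eq:model} is defined for all $\ups\in\R^d$. Take $\ups^*=(\sigma_ia,hb_i)+hW$. Given $i$ and $\Xi$, this point is uniform on the ball of radius $\rho$ around $\ups^\circ=(\sigma_ia,hb_i)+\Xi$. We have $\|hb_i\|\le3\sqrt2$ and $\P(\|\Xi\|>1)\le c_0$. So $\|\ups^\circ\|\le6$, and the ball is admissible, with probability at least $0.99$.

On $\mathcal A$ we have $\Phi(\ups^*)=(0,hb_i)+hW$ and $\nabla\Phi(\ups^*)=I_d$. Consequently, with $\bar Y_1$ the first coordinate of $\bar Y$,
\[
 \bar Y=hX,\qquad G(\ups^*)=\theta^*+Z_1/\sqrt n=\bar Y_1+\sigma_ia .
\]
If in addition $|T-G(\ups^*)|<a$, then $\sigma_i$ is the sign of $T-\bar Y_1$. The residuals $Y_j-\bar Y$ are independent of $(i,W,Z)$, and no rule based on them and on $X$ finds $\sigma_i$ with probability above $1/2+\|Q_+-Q_-\|_1/4$. By \eqref{eq:code},
\[
 \P\bigl(|T-G(\ups^*)|\ge a,\ \mathcal A\bigr)\ge0.49 .
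\]
If $\sqrt n\,a\ge6$, then $\P(|Z_1|/\sqrt n>a/2)\le0.01$, and so $\P(|T-\theta^*|\ge a/2)\ge0.48$. These probabilities are averages over the centre $\ups^\circ$. In each case some admissible ball therefore gives at least $2/5$. \qed

\subsection{Proof of Theorem~\ref{th:smooth}}

\subsubsection{Lower bound}

Take the code and the function $f$ of Section~\ref{sec:lowerproof}. Put $\psi(\theta,\eta)=f(\eta)$ and $\ups^*=(0,hb_i)+hW$. In the Gaussian shift model $\bar Y=hX$, and on $\mathcal A$ we have $G(\ups^*)=\psi(\ups^*)=\sigma_ia$. Step 5 applies with the sign of $T$ in place of the sign of $T-\bar Y_1$. This proves (b).

\subsubsection{Upper bound for $s\le2$}

For $s=2$ use Theorem~\ref{th:upper} with $x=\log n$. For $s<2$ put $\ell^2=\tau^2+\sqrt{d\log n}/n$. Restrict $\psi$ and $\nabla\psi$ to a maximal $\ell$-separated subset of $\R^d$. There (F1) applies with $\Lambda=2\ell^{s-2}$. Every point is within $\ell$ of this set, so the extension $\psi_\ell$ satisfies
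\[
 |\psi-\psi_\ell|\le4\ell^s,\qquad\|\nabla\psi-\nabla\psi_\ell\|\le7\ell^{s-1},
\]
and $\ell^{2-s}\psi_\ell/8$ satisfies \eqref{eq:target}. Let $T$ be the estimator \eqref{eq:est} for the target $\psi_\ell$. By Theorem~\ref{th:upper} with $x=\log n$, its remainder for that target is at most $C\ell^{s-2}\sqrt n\,\ell^2$. By $(\mathcal{ED})$, replacing $\psi_\ell$ by $\psi$ changes $\sqrt n\,G(\ups^*)$ by at most $C(\sqrt n\,\ell^s+\ell^{s-1}\sqrt{\log n})$ with probability $1-C/n$. Since $n\ell^2\ge\log n$, we obtain $\RR(T)\le C\sqrt n\,\ell^s$, as claimed.

\subsubsection{Upper bound for $s>2$}

We use the estimator of \citet{KZ}, which can be written as
\[
 T=\sum_{j=1}^qw_j\,\E'\psi\bigl(\bar Y+\sqrt{(j-1)/n}\,Z'\bigr),\qquad w_j=(-1)^{j-1}\binom qj .
\]
Here $\E'$ integrates over an independent $Z'\sim\ND(0,I_d)$. The weights satisfy $\sum_jw_jP(j)=P(0)$ for polynomials $P$ of degree less than $q$. We have $G(\ups^*)=\psi(\ups^*)+\nabla\psi(\ups^*)^\top Z/\sqrt n$. Put $e_n=\sqrt{d\log n}/n$ and $\kappa=d/(n\rho^2)$.

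1. Let $\kappa>1$ and fix $\ups^*$. The Taylor polynomial of $\psi$ at $\ups^*$ of degree $q-1$ contributes no bias, since its mean at $\ups^*+\sqrt{j/n}\,Z$ is a polynomial in $j$ of degree less than $q$. The bias is therefore at most $C(d/n)^{s/2}\le C\tau^s$. As a function of $Z$, the difference $T-G(\ups^*)$ has gradient of norm at most $C(\|Z\|+\sqrt d)/n$. The Gaussian inequality $\|\phi-\E\phi\|_{L^y}\le C\sqrt y\,\|\nabla\phi\|_{L^y}$ \citep{Pis}, with $y=\log n$, bounds its fluctuation by $Ce_n$ with probability $1-1/n$. This settles the case $\kappa>1$.

From now on let $\kappa\le1$. Translate the centre of $B$ to $0$. For affine targets $T=G(\ups^*)$, so we may assume $\nabla\psi(0)=0$. By (F3) it suffices to prove the bound with probability $1-C/n^2$ when $\ups^*\sim\ND(0,h^2I_d)$, where now $h=\rho/\sqrt d$. Note that $\kappa h^2=1/n$, and that $\|\ups^*\|\le3\rho$ with probability $1-n^{-2}$.

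2. Let $\xi\sim\ND(0,I_d)$ and let $w$ be a $C^1$ gradient field with $\|\nabla w\|\le1$ and $w(0)=0$. We claim that $D=\dv w(\xi)-\xi^\top w(\xi)$ satisfies
\begin{equation}\label{eq:div}
 \log\E e^{\mu D}\le C\mu^2d,\qquad|\mu|\le1/4 .
\end{equation}
This follows from a classical change of variables; see \citet{UZ}. The map $\xi\mapsto\xi+2\mu w(\xi)$ is a diffeomorphism, so
\[
 1=\E\det(I_d+2\mu\nabla w)\,e^{-2\mu\xi^\top w-2\mu^2\|w\|^2}
 \ge\E\exp\{2\mu D-4\mu^2d-2\mu^2\|\xi\|^2\}.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:div}.

3. Next we replace the added noise by a dilation, using the rotation of Maurey and \citet{Pis}. Fix $j$ and define
\[
 \lambda_j=\sqrt{1+j\kappa},\qquad\alpha=\arctan\sqrt{j\kappa},\qquad
 \ups^\perp=h\,\frac{Z+\sqrt{j-1}\,Z'}{\sqrt j},\qquad \ups_t=\ups^*\cos t+\ups^\perp\sin t .
\]
Then $\lambda_j\ups_\alpha=\bar Y+\sqrt{(j-1)/n}\,Z'$. For each $t$ the vectors $\xi=\ups_t/h$ and $\xi'=\dot\ups_t/h$ are independent and standard normal. Let $\chi(t)=\psi(\lambda_j\ups_t)$, $w(\xi)=\nabla\psi(\lambda_jh\xi)/(\lambda_jh)$ and $H=\nabla w(\xi)$. Then
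\[
 \chi''(t)=\lambda_j^2h^2\bigl\{(\xi'^\top H\xi'-\tr H)+(\dv w(\xi)-\xi^\top w(\xi))\bigr\}.
\]
Both brackets obey \eqref{eq:div}, the first one conditionally on $\xi$. Also $\alpha^2\lambda_j^2h^2\le C/n$. Jensen's inequality, in $t$ and in $Z'$, and Chernoff's bound give
\[
 \bigl|\E'\{\chi(\alpha)-\chi(0)-\alpha\chi'(0)\}\bigr|\le Ce_n
\]
with probability $1-C/n^2$. Moreover
\[
 \E'\alpha\chi'(0)=\frac{\alpha}{\sin\alpha}\,\nabla\psi(\lambda_j\ups^*)^\top Z/\sqrt n .
\]
The coefficient of $Z/\sqrt n$ is independent of $Z$. It differs from $\nabla\psi(\ups^*)$ by at most $C\kappa\|\ups^*\|\le C\sqrt{d/n}$. Summing over $j$, we find with probability $1-C/n^2$ that
\begin{equation}\label{eq:dil}
 \Bigl|T-G(\ups^*)-\Bigl\{\sum_{j=1}^qw_j\psi(\lambda_j\ups^*)-\psi(\ups^*)\Bigr\}\Bigr|\le Ce_n .
\end{equation}

4. It remains to bound the inner braces in \eqref{eq:dil}. Write $\psi=\sum_{m<q}P_m+R$, where $P_m$ is the homogeneous Taylor term of degree $m$ at $0$ and $P_1=0$. Terms of even degree contribute nothing, because $\lambda_j^m$ is then a polynomial in $j$ of degree less than $q$. For odd $m\ge3$ the function $P_m$ is odd and Lipschitz on the unit sphere. Concentration on the sphere bounds its contribution, with probability $1-C/n^2$, by
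\[
 C\kappa\,|P_m(\ups^*)|\le C\kappa\rho^2\sqrt{(\log n)/d}=Ce_n .
\]
Finally, $\|\nabla^mR(\ups)\|\le\|\ups\|^{s-m}$ for $m<q$. So the derivative of order $q-1$ of $t\mapsto R(\sqrt{1+t}\,\ups^*)$ is H\"older continuous on $[0,q]$ with exponent $s-q+1$ and constant $C\|\ups^*\|^s$. Up to sign, the contribution of $R$ is the difference of order $q$ and step $\kappa$ of this function. It is at most $C(\kappa\rho)^s\le C\tau^s$. This proves (a). \qed

\end{document}
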